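# The planted XY model: realizability of state evolution fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted XY model, approximate message passing (AMP) and approximate survey propagation (ASP) stop converging when a stability coefficient $c$, computed from state evolution (SE), becomes negative. The usual explanation is that the fixed point has become repulsive, which leaves room for damping or a better solver. We prove that the predicted fixed point does not exist. Consider Gaussian couplings, any positive temperature, any Parisi parameter $s\in[0,1]$, and any SE fixed point with overlap $q>0$. A typical instance has an approximate solution with the predicted order parameters if and only if $c\ge0$. In particular, no spin glass fixed point ($m=0<q$) is realized. At low temperature, an AMP fixed point with $q>0$ can be realized only if the signal strength $\lambda$ is at least $\log\log\hat\lambda-O(1)$, where $\hat\lambda$ is the assumed strength. For ASP, some $s\in[0,1]$ gives a realized fixed point with $m>0$ exactly when $\lambda>\max(1,1/\hat\lambda)$. The proof also gives a converse to Bolthausen's construction for the Sherrington–Kirkpatrick model: beyond the de Almeida–Thouless line, no approximate TAP solution has the replica symmetric magnetization and (nonzero) overlap.

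## I. Introduction

In angular synchronization one estimates $N$ phases from noisy measurements of their differences [2]. With Gaussian noise, the posterior is a mean field XY spin glass with complex couplings. Its replica symmetric (RS) solution was computed in [3], and an AMP algorithm was given in [4]. Chen, Huang, Piccioli and Zdeborová [1] studied this *planted XY model* when the assumed signal strength $\hat\lambda$ differs from the true one $\lambda$. They found spin glass and mixed phases in which SE converges but AMP does not. They then turned to ASP [5], the version of AMP with one step of replica symmetry breaking. For both algorithms they locate the failure of convergence by following a small perturbation, which grows when a coefficient $c$ is negative.

Such an argument concerns one particular iteration. Other failures of AMP are cured by damping or by sequential updates [6], which leave the fixed points unchanged. It is therefore natural to ask whether the convergence regions of [1] can be enlarged in this way. We show that they cannot, as long as the output is to agree with SE. If $q>0$ and $c<0$, no configuration has both the predicted order parameters and a small residual. This holds for AMP, and for ASP with any $s\in[0,1]$, regardless of computational cost.

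The closest rigorous results concern Ising spins. Bolthausen [7] constructed approximate solutions of the Thouless–Anderson–Palmer (TAP) equations of the Sherrington–Kirkpatrick (SK) model up to the de Almeida–Thouless (AT) line; see also [8]. Our construction for $c\ge0$ adapts his. Toninelli [9] proved that the RS free energy is wrong beyond the line, which does not decide whether the TAP equations have a solution with RS order parameters. The counting of TAP solutions goes back to Bray and Moore [10], and rigorous Kac–Rice analyses include [11–13]. Our determinant bound is a uniform, regularized version of the formula of Belius, Concetti and Genovese [12], extended to two-component spins. Approximate critical points of spherical models were treated by Huang and Sellke [14].

To our knowledge, the nonexistence statement is new even for the SK model. The difficulty is that a few order parameters do not determine the distribution of the local fields, and a solution might exploit a non-Gaussian distribution. We exclude this with a transport inequality that holds at every temperature.

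Section II defines the equations and the notion of realizability. Section III proves that the sign of $c$ decides realizability. Section IV draws the consequences for the phase diagram, and Section V discusses their scope. Four technical steps are proved in the appendices.

## II. Definition of the model

We use the gauge of [1], in which the signal is $\mathbf 1=(1,\dots,1)$. The matrix $Y$ is Hermitian with zero diagonal, and

$$Y_{ik}=\sqrt{\lambda/N}+W_{ik}\qquad(i<k).$$

The $W_{ik}$ are independent circular complex Gaussians with $\mathbb E|W_{ik}|^2=1$. Fix $\lambda\ge0$, $0<\hat\lambda<\infty$ and $s\in[0,1]$, and put $\kappa=2\hat\lambda$.

We identify $\mathbb C$ with $\mathbb R^2$, and $Z$ denotes a Gaussian whose real coordinates are independent and standard. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the real inner product, and $\operatorname{av}$ for the average over sites.

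Let $A=I_1/I_0$ be the ratio of modified Bessel functions, and set

$$\Phi_t(y)=\frac1s\log\mathbb E\,I_0(|y+\sqrt t Z|)^s,\qquad g_t=\nabla\Phi_t ,$$

with the limit understood at $s=0$. Thus $g_0(y)=A(|y|)\,y/|y|$. Let $\mathbb E_{y,t}$ denote the law of $X=y+\sqrt tZ$ reweighted by $I_0(|X|)^s$. Then

$$g_t(y)=\mathbb E_{y,t}\,g_0(X),\qquad \nabla g_t(y)=\mathbb E_{y,t}\nabla g_0(X)+s\operatorname{Cov}_{y,t}g_0(X).\tag{1}$$

Define $D_t(y)=\mathbb E_{y,t}|g_0(X)|^2-|g_t(y)|^2$. The identity $A'+A/r=1-A^2$ gives

$$\chi_t:=\operatorname{tr}\nabla g_t=1-|g_t|^2-(1-s)D_t\in[0,1].\tag{2}$$

Put $y_i=2T_i$ and $t_i=2V_i$, where $T_i,V_i$ are the variables of [1]. The fixed point equations of ASP become

$$y_i=\sqrt{2\kappa/N}\,(Yx)_i-\kappa\,x_i\,(S\chi)_i,\qquad t_i=\kappa\,(SD)_i .\tag{3}$$

Here $S_{ik}=|Y_{ik}|^2/N$, $x_i=g_{t_i}(y_i)$, $\chi_i=\chi_{t_i}(y_i)$ and $D_i=D_{t_i}(y_i)$.

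SE is the map $(m,q,\Delta)\mapsto(m',q',\Delta')$ given by

$$m'=\mathbb E\,g(y),\qquad q'=\mathbb E|g(y)|^2,\qquad\Delta'=\mathbb E\,D_{\kappa\Delta}(y),\tag{4}$$

where

$$g=g_{\kappa\Delta},\qquad y=\mu+\sigma Z,\qquad\mu=\sqrt{2\kappa\lambda}\,m,\qquad\sigma^2=\kappa q .$$

By rotation invariance we take $m\ge0$. The stability coefficient of [1] is

$$c=1-\kappa\,\mathbb E\|\nabla g(y)\|_F^2.\tag{5}$$

AMP and its SE are the special case $t_i\equiv0$, $\Delta=0$.

**Definition.** A pair $(y,t)\in\mathbb C^N\times[0,\infty)^N$ is an *$\varepsilon$-solution at* $(m,q,\Delta)$ if:

- both equations in (3) hold up to error vectors of norm at most $\varepsilon\sqrt N$;
- $\operatorname{av}x$, $\operatorname{av}|x|^2$ and $\operatorname{av}D$ are within $\varepsilon$ of $m$, $q$ and $\Delta$.

An SE fixed point is *realizable* if, for every $\varepsilon>0$, an $\varepsilon$-solution at it exists with probability tending to one.

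## III. The realizability threshold

**Theorem 1.** *Let $\lambda\ge0$, $0<\hat\lambda<\infty$ and $s\in[0,1]$, and let $(m,q,\Delta)$ be a fixed point of (4) with $q>0$.*

*(i) If $c<0$, there is $\varepsilon>0$ such that, for all large $N$, an $\varepsilon$-solution at $(m,q,\Delta)$ exists with probability at most $e^{-\varepsilon N}$.*

*(ii) If $c\ge0$, the fixed point is realizable, with $t_i\equiv\kappa\Delta$.*

The assumption $q>0$ is needed, because $y=0$ always solves the first equation in (3).

### A. A general statement

We treat real and complex spins together. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $d$ be its real dimension, and put $n=dN$. Let $M$ be a GOE or GUE matrix, respectively, normalized by

$$\operatorname{Var}\langle u,Mv\rangle=\frac\kappa N\Big(\|u\|^2\|v\|^2+\operatorname{Re}\big[(u^\dagger v)^2\big]\Big).\tag{6}$$

Traces and determinants always refer to the real representation.

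Call $g(y)=f(|y|)\,y/|y|$ *admissible* if it is smooth with bounded first and second derivatives, $f$ is increasing and concave with $f(0)=0$ and $f\le1$, and

$$f(r)\ge\frac{\alpha r}{1+4\alpha r/3},\qquad\alpha:=f'(0)>0.\tag{7}$$

Then $\nabla g$ is symmetric and $0\preceq\nabla g\preceq\alpha I$.

**Lemma 1** (Appendix A). *For $s\in[0,1]$ and $t\ge0$, the function $g_t$ is admissible.*

Fix an admissible $g$ and numbers $\kappa>0$, $\mu\ge0$, $q>0$. Put $\sigma^2=\kappa q$ and $\gamma=\mathcal N(\mu,\sigma^2I_d)$, and assume that $q=\mathbb E_\gamma|g|^2$. Set $m=\mathbb E_\gamma g$ and $b=\kappa\,\mathbb E_\gamma\operatorname{tr}\nabla g$, and define $c$ by (5). The residual of $y\in\mathbb K^N$ is

$$R(y)=y-\mu\mathbf 1+(b-M)\,g(y).$$

Let $\mathcal C(\varepsilon)$ be the set of $y$ for which $\operatorname{av}g$, $\operatorname{av}|g|^2$ and $\kappa\operatorname{av}\operatorname{tr}\nabla g$ are within $\varepsilon$ of $m$, $q$ and $b$. Let $\nu_y$ be the empirical law of the $y_i$, and let $w(y)=W_2(\nu_y,\gamma)$ be its Wasserstein distance from $\gamma$.

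**Theorem 2.** *Under these assumptions:*

*(i) If $c<0$, there is $\varepsilon>0$ such that, for large $N$, with probability at least $1-e^{-\varepsilon N}$, every $y\in\mathcal C(\varepsilon)$ has $\|R(y)\|>\varepsilon\sqrt N$.*

*(ii) If $c\ge0$ and $\varepsilon>0$, then with probability tending to one some $y$ has $\|R(y)\|\le\varepsilon\sqrt N$ and $w(y)\le\varepsilon$.*

Part (ii) is proved in Appendix C. Appendix D deduces Theorem 1 from Theorem 2. We also obtain the following.

**Corollary (SK model).** *Let $G$ be a GOE matrix with off-diagonal variance $1/N$, and let $\beta>0$ and $h\ge0$. Suppose $q>0$ solves $q=\mathbb E\tanh^2(h+\beta\sqrt qZ)$, and put $m=\mathbb E\tanh(h+\beta\sqrt qZ)$. There exist random vectors $x\in[-1,1]^N$ such that, in probability,*

$$\operatorname{av}x\to m,\qquad\operatorname{av}x^2\to q,\qquad N^{-1/2}\big\|x-\tanh\big(h\mathbf 1+\beta Gx-\beta^2(1-q)x\big)\big\|\to0,$$

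*if and only if $\beta^2\,\mathbb E\cosh^{-4}(h+\beta\sqrt qZ)\le1$.*

*Proof.* Take $\kappa=\beta^2$, $\mu=h$ and $g=\tanh$, which is admissible because $\tanh r\ge r/(1+r)$. Then $b=\beta^2(1-q)$. Given such an $x$, the vector $y=h\mathbf 1+(M-b)x$ lies in $\mathcal C(o(1))$ and satisfies $R(y)=(b-M)(\tanh y-x)$. So part (i) forces $c\ge0$. The other direction, due to Bolthausen [7], is part (ii) with $x=\tanh y$. ∎

The rest of this section proves Theorem 2(i). Constants $C$ depend only on $g,\kappa,\mu,q$.

### B. A transport inequality

Put $e(y)=N^{-1}\langle y-\mu\mathbf 1,g(y)\rangle$. By Gaussian integration by parts, its value under $\gamma$ is $bq$. The first moment computation below rewards deviations of $e$ from $bq$. The next lemma shows that, at fixed order parameters, the reward is strictly smaller than the Gaussian cost.

**Lemma 2.** *There is $\theta\in(0,1)$ such that, for all small $\varepsilon$ and all $y\in\mathcal C(\varepsilon)$,*

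$$|e(y)-bq|\le\sqrt{2q(1-\theta)}\;w(y)+C\varepsilon .$$

*Proof.* Let $F(r)=rf(r)-\frac3{2\alpha}f(r)^2$, viewed as a radial function. The constraints on $\operatorname{av}g$ and $\operatorname{av}|g|^2$ give

$$e(y)-bq=\mathbb E_{\nu_y}F-\mathbb E_\gamma F+O(\varepsilon).$$

For $r_2>r_1\ge0$, write $f_j=f(r_j)$ and $k=(f_2-f_1)/(r_2-r_1)\in[0,\alpha]$. Then

$$\frac{F(r_2)-F(r_1)}{r_2-r_1}=f_2+k\Big(r_1-\frac{3(f_1+f_2)}{2\alpha}\Big).\tag{8}$$

Since $r_1\ge f_1/\alpha$, the right side is at least $-(f_1+f_2)/2\ge-f_2$.

For an upper bound, put $r_0=3f_1/\alpha$. The bracket in (8) is at most $r_1-r_0$. If $r_1>r_0$, concavity and (7) give

$$k(r_1-r_0)\le f_1-f(r_0)\le f_1-\frac{3f_1}{1+4f_1}\le\frac25f_1^2 .$$

The last step follows from $(1-f_1)(5-4f_1)\ge0$. In all cases, (8) is at most $f_2+\frac25f_1^2$ in absolute value. Using $f\le1$, we get

$$|F(r_2)-F(r_1)|^2\le|r_2-r_1|^2\Big(f_1^2+f_2^2-\tfrac1{25}\min(f_1^2,f_2^2)\Big).\tag{9}$$

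Couple $\nu_y$ and $\gamma$ optimally. For $\varepsilon\le q/4$ we have $\nu_y(f^2\ge q/2)\ge q/4$. Choose $a\in(0,q/2]$ with $\gamma(f^2<a)\le q/8$. The minimum in (9) then has mean at least $aq/8$. By Cauchy–Schwarz,

$$|\mathbb E_{\nu_y}F-\mathbb E_\gamma F|^2\le w(y)^2\,\big(2q+\varepsilon-aq/200\big).$$

The claim follows with $\theta=a/800$, for $\varepsilon\le aq/400$. ∎

### C. The Jacobian

The Jacobian of $R$ is $B(y)=I+(b-M)J(y)$, where $J(y)$ is block diagonal with blocks $\nabla g(y_i)$. For a law $\nu$ define

$$\mathcal L(\nu)=\min_{0\le\xi\le b}\Big\{\mathbb E_\nu\log\det(I+\xi\nabla g)+\frac{(b-\xi)^2-b^2}{2\kappa}\Big\}.$$

The expression in braces vanishes at $\xi=0$, and $\mathcal L$ is Lipschitz for $W_2$. Hence

$$\mathcal L(\nu_y)\le\min\{0,\ \mathcal L(\gamma)+Cw(y)\}.\tag{10}$$

For $\nu=\gamma$, the first two derivatives of that expression at $\xi=0$ are $0$ and $c/\kappa$. Therefore

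$$c<0\ \Longrightarrow\ \mathcal L(\gamma)<0.\tag{11}$$

This is the only place where the sign of $c$ enters the proof of part (i).

**Lemma 3** (Appendix B). *For each small $\delta>0$ and all large $N$, there is an event $\Omega$ of probability at least $1-e^{-N}$ on which $\|M\|\le C$ and*

$$\frac1{2N}\log\det\big(B(y)^{\mathsf T}B(y)+\delta^2I\big)\le\frac{b^2}{2\kappa}+\mathcal L(\nu_y)+C\delta\qquad\text{for all }y\in\mathcal C(\delta^2).$$

### D. Proof of nonexistence

We bound the volume occupied by approximate solutions. Fix a small $\delta$, and let $p$ be the density of $\mathcal N(0,\delta^6I_n)$.

*Step 1: one solution forces a minimal volume.* Work on $\Omega$, and suppose that $y_0\in\mathcal C(\delta^4)$ has $\|R(y_0)\|\le\delta^4\sqrt N$. Then $\|y_0\|\le C\sqrt N$, so $w(y_0)\le C$.

Put $B=B(y_0)$ and $\Sigma=B^{\mathsf T}B+\delta^2I$, and draw $u\sim\mathcal N(0,\delta^6\Sigma^{-1})$. The density of $u$ is at most $(\det\Sigma)^{1/2}p(Bu)$. Its covariance is at most $\delta^4I$, and $\mathbb E\|Bu\|^2\le\delta^6n$. By Markov's inequality, with probability at least $1/2$,

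$$\|Bu\|\le C\delta^3\sqrt N,\qquad\sum_i|u_i|^4\le C\delta^8N .$$

For such $u$ we have $\|u\|\le\delta\sqrt N$, and Taylor's formula gives $\|R(y_0+u)-Bu\|\le C\delta^4\sqrt N$. Thus $p(R(y_0+u))\ge e^{-C\delta N}p(Bu)$. Integrating and using Lemma 3,

$$\int_{\|y-y_0\|\le\delta\sqrt N}p(R(y))\,dy\ \ge\ \frac12\exp\Big(-N\Big[\frac{b^2}{2\kappa}+\mathcal L(\nu_{y_0})+C\delta\Big]\Big).\tag{12}$$

Choose an integer $0\le j\le C/\delta$ with $|w(y_0)-j\delta|\le\delta$. The ball in (12) is contained in the deterministic set

$$U_j=\{y\in\mathcal C(C\delta):\ |w(y)-j\delta|\le2\delta\}.$$

*Step 2: the mean volume.* Fix $y\in U_j$, so that $\|y\|\le C\sqrt N$. Write

$$x=g(y),\qquad q_y=\|x\|^2/N,\qquad\sigma_y^2=\kappa q_y+\delta^6,\qquad v=y-\mu\mathbf 1+bx .$$

Then $\mathbb E\,p(R(y))$ is the density at $v$ of $Mx$ plus an independent $\mathcal N(0,\delta^6I_n)$ vector.

By (6), the covariance of this sum has eigenvalue $\sigma_y^2+\kappa q_y\le2\sigma_y^2$ along $x$. In the complex case it has eigenvalue $\delta^6$ along $ix$. All other eigenvalues equal $\sigma_y^2$. Hence

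$$\mathbb E\,p(R(y))\le\frac{\sigma_y}{\delta^3}\,(2\pi\sigma_y^2)^{-n/2}\exp\Big(-\frac1{2\sigma_y^2}\Big[\|v\|^2-\frac{\langle v,x\rangle^2}{2Nq_y}\Big]\Big).$$

The square bracket equals

$$\|y-\mu\mathbf 1\|^2+Nb^2q_y-N\,\frac{(e(y)-bq_y)^2}{2q_y}.$$

Let $\gamma_N$ be the density of $\gamma^{\otimes N}$. Using $q_y=q+O(\delta)$ and then Lemma 2, we obtain for large $N$

$$\frac1N\log\frac{\mathbb E\,p(R(y))}{\gamma_N(y)}\le-\frac{b^2}{2\kappa}+\frac{(e(y)-bq)^2}{4\sigma^2q}+C\delta\le-\frac{b^2}{2\kappa}+(1-\theta)\frac{(j\delta)^2}{2\sigma^2}+C\delta .$$

The function $w$ is $N^{-1/2}$-Lipschitz, and its mean under $\gamma^{\otimes N}$ tends to zero. Gaussian concentration, used as in [15], gives

$$\gamma^{\otimes N}(U_j)\le\exp\Big(-N\Big[\frac{(j\delta)^2}{2\sigma^2}-C\delta\Big]\Big).$$

Consequently,

$$\mathbb E\int_{U_j}p(R(y))\,dy\le\exp\Big(-N\Big[\frac{b^2}{2\kappa}+\frac{\theta(j\delta)^2}{2\sigma^2}-C\delta\Big]\Big).\tag{13}$$

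*Step 3: comparison.* Apply Markov's inequality to (12) and (13), use (10), and sum over $j$. The terms $b^2/2\kappa$ cancel. The probability that $\Omega$ holds and $y_0$ exists is at most $(C/\delta)\,e^{N(-\omega+C\delta)}$, where

$$-\omega=\sup_{w\ge0}\Big[\min\{0,\mathcal L(\gamma)+Cw\}-\frac{\theta w^2}{2\sigma^2}\Big].$$

If $c<0$, then $\omega>0$ by (11), and $\omega$ does not depend on $\delta$. Choosing $\delta$ with $C\delta<\omega/2$, and then $\varepsilon\le\delta^4$ small enough, proves Theorem 2(i). ∎

## IV. The realizable phase diagram

Let $\pi_l$ be the squared $L^2(\gamma)$ norm of the degree $l$ Hermite component of $g$. Then

$$\pi_0=m^2,\qquad\sum_l\pi_l=q,\qquad\sum_l l\,\pi_l=\sigma^2\,\mathbb E\|\nabla g\|_F^2=q(1-c).\tag{14}$$

Since $g$ is bounded and nonconstant, $\pi_l>0$ for some $l\ge2$.

**Theorem 3.** *Let $\lambda\ge0$ and $0<\hat\lambda<\infty$.*

*(a) For any $s\in[0,1]$, no SE fixed point with $m=0<q$ is realizable.*

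*(b) If the SE of AMP has a realizable fixed point with $q>0$, then*

$$e^\lambda\ge\int_0^\infty A(r)^2e^{-r^2/4\hat\lambda}\,\frac{dr}r .$$

*As $\hat\lambda\to\infty$, this requires $\lambda\ge\log\log\hat\lambda-\log2-o(1)$.*

*(c) The SE of ASP has a realizable fixed point with $m>0$ for some $s\in[0,1]$ if and only if $\lambda>\max(1,1/\hat\lambda)$.*

For comparison, the RS boundary between $m=0$ and $m>0$ found in [1] tends to $\lambda=4/\pi$ as $\hat\lambda\to\infty$. The boundary for realizable AMP fixed points diverges instead, while for ASP with a free Parisi parameter it stays at $1$.

### A. The spin glass phase

If $m=0$, then $\pi_0=0$, so (14) gives $q(1-c)>q$. Thus $c<0$, and Theorem 1 proves (a).

### B. AMP at low temperature

One eigenvalue of $\nabla g_0(y)$ is $A(r)/r$, where $r=|y|$. The density of $r$ satisfies

$$\frac r{\sigma^2}\,e^{-(r^2+\mu^2)/2\sigma^2}I_0(r\mu/\sigma^2)\ \ge\ e^{-\lambda}\,\frac r{\sigma^2}\,e^{-r^2/2\sigma^2},$$

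because $\mu^2/2\sigma^2=\lambda m^2/q\le\lambda$. The function $A(r)/r$ decreases, and $\sigma^2\le\kappa$. So $c\ge0$ implies

$$1\ge\kappa\,\mathbb E\,\frac{A(r)^2}{r^2}\ge e^{-\lambda}\int_0^\infty A(r)^2e^{-r^2/2\kappa}\,\frac{dr}r .$$

By (A1) below, $0\le1-A^2\le2/r$. The integral is therefore $\frac12\log\hat\lambda+O(1)$, which proves (b).

### C. ASP with a free Parisi parameter

Write $g=(g^1,g^2)$. The map $\mu\mapsto\mathbb E\,g(\mu+\sigma Z)$ commutes with rotations. Differentiating in the angle gives

$$m'=\mu\,\mathbb E\,\partial_2g^2 .\tag{15}$$

*Necessity.* Let $m'=m>0$. By (2), $\partial_2g^2\le\alpha\le1/2$. The first inequality is strict on a set of positive measure, since $g$ is bounded. So (15) gives $m<\sqrt{\lambda\hat\lambda}\,m$, that is, $\lambda\hat\lambda>1$.

Given $|y|$, the angle $\varphi$ of $y$ has a von Mises law centered at zero, for which $\mathbb E\cos2\varphi>0$. Hence $\mathbb E(g^2)^2<q/2$. Integrating by parts in (15) and applying Cauchy–Schwarz gives $m^2<\mu^2q/2\sigma^2=\lambda m^2$, so $\lambda>1$.

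*Sufficiency.* Assume $\lambda>1$ and $\lambda\hat\lambda>1$, and fix a small $q_0>0$. Let $\tau\in[0,1]$ parametrize a path in the $(s,q)$ plane with two straight legs: from $(0,1)$ to $(0,q_0)$, and from there to $(1,q_0)$. For $(\rho,\Delta,\tau)\in[0,1]^3$ put $m=\rho\sqrt q$, apply (4), and define

$$G_1=\frac{m'}{\rho\sqrt{q'}},\qquad G_2=\frac{\Delta'}\Delta,\qquad G_3=\frac{q'}q .$$

By (15), $G_1$ extends continuously to $\rho=0$. Taylor expansion gives $D_t=t\|\nabla g_0\|_F^2+O(t^{3/2})$, uniformly in $y$ and $s$. So $G_2$ extends continuously to $\Delta=0$, with value $1-c$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. By Brouwer's theorem, the map

$$(\rho,\Delta,\tau)\mapsto\big(\Pi(\rho+G_1-1),\ \Pi(\Delta+G_2-1),\ \Pi(\tau+1-G_3)\big)$$

has a fixed point. Since $m'^2<q'<1$ and $\Delta'<1$, at this point:

- $G_1=1$, or $\rho=0$ and $G_1\le1$;
- $G_2=1$, or $\Delta=0$ and $G_2\le1$;
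- $G_3=1$, or $\tau=1$ and $G_3\le1$.

In particular, if $G_3=1$ we have a fixed point of SE.

Suppose $\tau$ lies on the second leg. We have $g(y)=\alpha y+O(|y|^3)$ and $\nabla g=\alpha I+O(|y|^2)$, and $\alpha$ is bounded below on the compact set of $(s,\Delta)$. Up to errors $O(q_0)$,

$$G_1^2=\frac\lambda{1+\lambda\rho^2},\qquad G_3=2\kappa\alpha^2(1+\lambda\rho^2),\qquad1-c=2\kappa\alpha^2 .$$

As $\lambda>1$, the case $\rho=0$ is excluded. So $G_1=1$ and $G_3=2\kappa\alpha^2\lambda+O(q_0)$. At $s=1$, (2) gives $\alpha=1/2$ and $G_3=\lambda\hat\lambda+O(q_0)>1$, which excludes $\tau=1$. Therefore $G_3=1$, $m>0$, and $c=1-1/\lambda+O(q_0)>0$.

Suppose instead that $\tau$ lies on the first leg, so that $s=0$ and $G_3=1$. If $\Delta=0$, then $c=1-G_2\ge0$. If $\Delta>0$, note that $D_t(y)$ is now the ordinary variance of $g_0(y+\sqrt tZ)$. Projecting onto linear functions of $Z$ gives $D_t\ge t\|\nabla g_t\|_F^2$. Hence $\Delta\ge\Delta(1-c)$, and again $c\ge0$. By Section IV A this forces $m>0$.

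In both cases Theorem 1(ii) applies, which proves (c). ∎

## V. Discussion

The coefficient $c$ appears in [1] as the growth rate of a perturbation. Theorem 1 shows that, when $q>0$, its sign also decides whether there is an approximate solution to find. For $c<0$, any method that solves (3) must produce order parameters at a fixed positive distance from the SE values. This applies to every damping rule, update schedule and initialization, including one that uses the planted signal.

The results have three limitations.

- They do not exclude solutions with other order parameters, such as the metastable states of [10], and they make no claim about the Gibbs measure.
- For $c\ge0$ they give approximate solutions, not exact ones.
- In Theorem 3(c), the value of $s$ depends on $(\lambda,\hat\lambda)$ and need not be the thermodynamic value $s_\star$ of [1]. The fixed point constructed there may have small $q$.

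We have not optimized $\varepsilon$ in Theorem 1(i). Its true order as $c\uparrow0$ remains open.

## Appendix A: Shape of the ASP denoiser

We prove Lemma 1. The derivatives of $\Phi_0$ are cumulants of a random unit vector, so they are bounded. Differentiating (1) shows that each spatial derivative of $g_t$ is bounded, uniformly in $t$ and $s$. By (1), $\nabla g_t$ is positive definite and $|g_t|<1$.

Write $f(t,r)$ for the profile of $g_t$, with primes denoting $\partial_r$. It remains to show that

$$h=f-rf',\qquad v=-f'',\qquad k=\tfrac43f^2-h$$

are nonnegative. Indeed, $v\ge0$ is concavity, and $k\ge0$ means $(r/f)'\le4/3$, which integrates to (7).

**The case $t=0$.** Here $f=A$. Differentiating $A'=1-A/r-A^2$ gives

$$A''=\frac h{r^2}-2AA',\qquad A'''=-\Big(\frac1r+2A\Big)A''-\frac{2h}{r^3}-2A'^2 .$$

Since $A=r/2-r^3/16+\cdots$, we have $A''<0$ for small $r>0$. At a first positive zero of $A''$ we would have $h>0$ and hence $A'''<0$, which is impossible. So $v,h\ge0$, and

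$$r(1-A^2)=2A-h\le2A.\tag{A1}$$

The inequality $A''\le0$ reads $h\le2rA(A-h)$, or $h\le2rA^2/(1+2rA)$. This bound is at most $\frac43A^2$ when $r(3-4A)\le2$. The latter follows from (A1) and $A(3-4A)\le1-A^2$. Thus $k\ge0$.

**A maximum principle.** Let $u$ be continuous on $[0,T]\times[0,\infty)$ and smooth for $r>0$, with $|u|\le C(1+r)$. Assume that $u\ge0$ at $t=0$ and at $r=0$. Assume also that, wherever $u<0$,

$$\partial_tu\ge\tfrac12u''+a_1u'+a_0u,\qquad a_1\le C(1+1/r),\quad a_0\le C.$$

Then $u\ge0$. Indeed, for $K$ large and any $\eta>0$, this inequality would fail at a first zero of $u+\eta e^{Kt}(1+r^2)$.

**The case $t>0$.** From $\partial_t\Phi=\frac12\big(\operatorname{tr}\nabla^2\Phi+s|\nabla\Phi|^2\big)$ we get

$$\partial_tf=\tfrac12f''+\frac{f'}{2r}-\frac f{2r^2}+sff'.$$

The function $A(sr)$ is a stationary solution, and it lies below $A(r)$. The difference $u=f-A(sr)$ satisfies

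$$\partial_tu=\tfrac12u''+\Big(\frac1{2r}+sf\Big)u'+\Big(s^2A'(sr)-\frac1{2r^2}\Big)u .$$

Hence $f\ge A(sr)$, and (A1) gives

$$sr\le\frac{2f}{1-f^2}.\tag{A2}$$

Put $\mathcal E=\partial_t-\frac12\partial_r^2-sf\partial_r+\frac3{2r^2}$. Direct differentiation gives

$$\mathcal Eh=-\frac{h'}{2r}+sf'h,\qquad\mathcal Ev=\frac{v'}{2r}+3sf'v+\frac{3h}{r^4},$$

$$\mathcal Ek=-\frac{k'}{2r}+sf'k+\frac43\Big[f'\Big(\frac{2f}r-f'\Big)+\frac{f^2}{r^2}\Big(\frac12-sr^2f'\Big)\Big].$$

All three functions vanish at $r=0$. The maximum principle gives first $h\ge0$ and then $v\ge0$.

In the last equation, the first term in the square bracket is nonnegative, because $0\le f'\le f/r$. Where $k<0$ we have $0\le rf'<f(1-4f/3)$, so $f<3/4$. There (A2) gives

$$sr^2f'\le\frac{2f^2(1-4f/3)}{1-f^2}\le2\cdot\frac1{12}\cdot\frac{16}7<\frac12 .$$

So the square bracket is nonnegative wherever $k<0$, and the maximum principle gives $k\ge0$. ∎

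## Appendix B: The determinant bound

We prove Lemma 3. Choose $C_0$ with $\mathbb P(\|M\|>C_0)\le e^{-2N}$. Let $\mathcal J$ be the set of symmetric block diagonal matrices, with blocks of size $d$, such that $0\preceq J\preceq\alpha I$ and $|\kappa\operatorname{tr}J/N-b|\le\delta^2$. With $B=I+(b-M)J$, put

$$\Psi(J)=\frac1{2N}\log\det(B^{\mathsf T}B+\delta^2I),\qquad\ell(J,a)=\min_{\xi\ge0}\Big\{\frac1N\log\det(I+\xi J)+\frac{(a-\xi)^2}{2\kappa}\Big\}.$$

For $a\ge0$ the minimum is attained in $[0,a]$, so $\ell$ is Lipschitz in $(J,a)$ for bounded $a$. We must show that $\Psi(J)\le\ell(J,b)+C\delta$ for all $J\in\mathcal J$.

**Reduction to a fixed $J$.** As a function of $B$, the quantity $\Psi$ is $C/(\delta\sqrt N)$-Lipschitz in Frobenius norm. Gaussian concentration gives

$$\mathbb P\big(|\Psi(J)-\mathbb E\Psi(J)|>\delta\big)\le2e^{-\delta^4N^2/C}.$$

When $\|M\|\le C_0$, $\Psi$ is also $(C/\delta)$-Lipschitz in $J$ for the operator norm. The set $\mathcal J$ has a $\delta^2$-net of size $e^{O_\delta(N)}$. It therefore suffices to prove the bound with probability tending to one along any deterministic sequence $J\in\mathcal J$. Concentration then bounds $\mathbb E\Psi(J)$ uniformly, and a union bound over the net finishes the proof.

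Replace $J$ by $J_1=J+\delta^2I$ and $b$ by $b_1=b+(2+\kappa d)\delta^2$. This changes $\Psi$ and $\ell$ by $O(\delta)$, and it ensures $b_1\ge\kappa\operatorname{tr}J_1/N+\delta^2$. Passing to a subsequence, assume that the spectral law of $J_1^{-1}$ converges to a law $\varrho$. Its support is a compact subset of $(0,\infty)$.

**The limiting spectrum.** By (6) and linearity, for every symmetric $n\times n$ matrix $X$,

$$\mathbb E[MXM]=\frac\kappa N\big((\operatorname{tr}X)I+X+\mathbf iX\mathbf i\big).$$

Here $\mathbf i$ is the real matrix of multiplication by $i$, and the last term is absent when $d=1$. Apply Gaussian integration by parts to the symmetric resolvent $\mathcal G=(J_1^{-1}-M-z)^{-1}$, with $\operatorname{Im}z>0$. Since $\operatorname{tr}\mathcal G/N$ concentrates, we get

$$\big(J_1^{-1}-z-\kappa\,\mathbb E\operatorname{tr}\mathcal G/N\big)\,\mathbb E\mathcal G=I+o(1)$$

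in operator norm. This yields Pastur's equation [16]. So the spectral law of $J_1^{-1}-M$ converges in probability to the free convolution $\tilde\varrho$ of $\varrho$ with the semicircle law of variance $\kappa d$.

Let $\psi(\xi)=\xi+\kappa d\int(u+\xi)^{-1}\varrho(du)$. We use the following known fact [17,18]: if $\xi\ge0$ and $\psi'(\xi)>0$, then $-\psi(\xi)\notin\operatorname{supp}\tilde\varrho$, and

$$\int\frac{\tilde\varrho(du)}{u+\psi(\xi)}=\int\frac{\varrho(du)}{u+\xi}.$$

The function $\psi$ is convex, and $\psi(0)<b_1$. For each $a\ge b_1$, the equation $\psi(\xi)=a$ therefore has a unique root $\xi_a>0$, and $\psi'(\xi_a)>0$. It follows that $\tilde\varrho$ is supported in $(-b_1,\infty)$. Moreover, for $a\ge b_1$,

$$d\int\log(u+a)\,\tilde\varrho(du)=\min_{\xi\ge0}\Big\{d\int\log(u+\xi)\,\varrho(du)+\frac{(a-\xi)^2}{2\kappa}\Big\}.\tag{B1}$$

To check this, note that the minimum is attained at $\xi_a$. Both sides have derivative $(a-\xi_a)/\kappa$ in $a$, and both equal $d\log a+o(1)$ as $a\to\infty$.

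**Regularization.** Split $H=J_1^{-1}+b_1-M$ into positive and negative parts, $H=H_+-H_-$. With probability tending to one, $H_-$ has rank $o(N)$ and norm at most $C_0$. Replacing $HJ_1$ by $B_+=H_+J_1$ thus changes $\Psi$ by $o(1)$.

We have $B_+=I+KJ_1$ with $K=b_1-M+H_-$ and $\|K\|\le C$. So $\|u\|^2\le2\|B_+u\|^2+2C^2\|J_1u\|^2$ for every $u$, and hence

$$B_+^{\mathsf T}B_++\delta^2I\preceq(1+2\delta^2)\,J_1(H_++2C\delta)^2J_1 .$$

Taking determinants and using (B1) with $a=b_1+2C\delta$ gives

$$\Psi(J)\le\ell(J_1,b_1+2C\delta)+O(\delta)+o(1)\le\ell(J,b)+O(\delta).\qquad∎$$

## Appendix C: Construction of solutions when $c\ge0$

We prove Theorem 2(ii) by Bolthausen's conditioning method [7], in a form that covers complex couplings.

Suppose that $\mathbb K$-orthonormal vectors $u_1,u_2,\dots$ are chosen successively, and that $Mu_k$ is revealed after $u_k$ is chosen. Given the past, the compression of $M$ to the orthogonal complement of $u_1,\dots,u_{k-1}$ is again GOE or GUE. On an enlarged probability space, this gives

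$$Mu_k=\sqrt{\kappa/N}\,\Big(\zeta_k+\sum_{j<k}u_j\,\zeta_j^\dagger u_k\Big)+O_{\mathbb P}(N^{-1/2}).\tag{C1}$$

Here $\zeta_k$ has independent standard real coordinates and is independent of the past. Errors are measured in norm.

Start from $x^1=\sqrt q\,\mathbf 1$. Obtain $u_k$ from $x^1,\dots,x^k$ by Gram–Schmidt, and set

$$a_{jk}=\sqrt{\kappa/N}\;u_j^\dagger x^k,\qquad y^k=\mu\mathbf 1+\sum_{j\le k}a_{jk}\zeta_j,\qquad x^{k+1}=g(y^k).$$

We claim that $(x^j)^\dagger x^k/N$ converges in probability to $Q_{jk}$, where $Q$ is real and positive definite with diagonal $q$. Suppose this holds up to index $k$. Then the $a_{jl}$ with $l\le k$ converge to the entries of the Cholesky factor of $\kappa Q$. By the law of large numbers, the empirical law of $(y^1,\dots,y^k)$ converges in $W_2$ to a nondegenerate Gaussian with marginals $\gamma$. So the next Gram matrix converges. Its limit is real by conjugation symmetry, and positive definite because $g$ is nonconstant. This proves the claim.

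For $j<k$, Gaussian integration by parts and the symmetry of $\nabla g$ give

$$N^{-1}\zeta_j^\dagger x^k=a_{j,k-1}\,b/\kappa+o_{\mathbb P}(1).$$

Also $\zeta_j^\dagger u_l=O_{\mathbb P}(1)$ for $l\le j$. Expanding $x^k$ in the basis $(u_l)$ and using (C1), we obtain

$$Mx^k=y^k-\mu\mathbf 1+bx^{k-1}+o_{\mathbb P}(\sqrt N).$$

Therefore $R(y^{k-1})=y^{k-1}-y^k+b(x^k-x^{k-1})+o_{\mathbb P}(\sqrt N)$, and

$$\|R(y^{k-1})\|^2/N\le C\,(q-Q_{k-1,k})+o_{\mathbb P}(1).$$

Finally, $Q_{12}=m\sqrt q\in[0,q]$ and $Q_{k,k+1}=\Gamma(Q_{k-1,k})$, where $\Gamma(\rho)=\sum_l\pi_l(\rho/q)^l$. By (14), $\Gamma$ is increasing and strictly convex on $[0,q]$, with $\Gamma(q)=q$ and $\Gamma'(q)=1-c\le1$. Hence $\Gamma(\rho)>\rho$ on $[0,q)$, and $Q_{k-1,k}\to q$. Taking $y=y^{k-1}$ for a large fixed $k$ completes the proof. ∎

## Appendix D: Reduction of the ASP equations

We deduce Theorem 1 from Theorem 2. Take $\mathbb K=\mathbb C$ and $g=g_{\kappa\Delta}$, which is admissible by Lemma 1. By (2) and (4), $b=\kappa\big(1-q-(1-s)\Delta\big)$. Complete $W$ to a Hermitian matrix with independent standard real Gaussians on the diagonal. Then $M=\sqrt{2\kappa/N}\,W$ satisfies (6).

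For fixed $\varepsilon>0$ and large $N$, the following hold with probability at least $1-e^{-N}$:

$$\|Sv-(\operatorname{av}v)\mathbf 1\|\le\varepsilon\sqrt N\qquad\text{for all }v\in[0,1]^N,\tag{D1}$$

$$\big\|\sqrt{2\kappa/N}\,Yx-\sqrt{2\kappa\lambda}\,(\operatorname{av}x)\mathbf 1-Mx\big\|\le\varepsilon\sqrt N\qquad\text{whenever all }|x_i|\le1.\tag{D2}$$

In (D2) the error comes only from the diagonal. Its squared norm is at most $C(1+\operatorname{av}W_{ii}^2)$, so a chi-square tail bound suffices.

For (D1), note that $\|\mathbb ES-\mathbf 1\mathbf 1^{\mathsf T}/N\|=O(1/N)$. It is enough to bound $N^{-1/2}\langle u,(S-\mathbb ES)v\rangle$ for $v\in\{0,1\}^N$ and $u$ in a $\frac12$-net of the unit sphere, which makes at most $10^N$ pairs. Each such quantity is a weighted sum of independent centered subexponential variables. The weights are at most $2N^{-3/2}$, and their squares sum to at most $2N^{-2}$. By Bernstein's inequality, a deviation of size $\varepsilon/4$ has probability at most $2\exp(-c_\varepsilon N^{3/2})$ for some $c_\varepsilon>0$. A union bound proves (D1).

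Now let $(y,t)$ be an $\varepsilon$-solution. The second equation in (3) and (D1) give $\|t-\kappa\Delta\mathbf 1\|\le C\varepsilon\sqrt N$. By the equation for $\partial_t\Phi$ and the derivative bounds in Appendix A, $g_t(y)$ and $\chi_t(y)$ are Lipschitz in $t$, uniformly in $y$. Replacing every $t_i$ by $\kappa\Delta$ thus moves $x$ and $\chi$ by at most $C\varepsilon\sqrt N$.

By (2), $\kappa\operatorname{av}\chi=b+O(\varepsilon)$, so $y\in\mathcal C(C\varepsilon)$. The first equation in (3), together with (D1) and (D2), gives $\|R(y)\|\le C\varepsilon\sqrt N$. Hence Theorem 2(i) implies Theorem 1(i).

Conversely, suppose that $\|R(y)\|\le\varepsilon\sqrt N$ and $w(y)\le\varepsilon$. The functions $g$, $|g|^2$, $\chi_{\kappa\Delta}$ and $D_{\kappa\Delta}$ are Lipschitz, so their site averages are within $C\varepsilon$ of their SE values. By (D1) and (D2), $(y,\kappa\Delta\mathbf 1)$ is a $C\varepsilon$-solution. Hence Theorem 2(ii) implies Theorem 1(ii). ∎
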